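# In Dimension Two or More, Only Gaussians Never Gain Variance Under Halfspace Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fisher information of a truncated exponential family is the covariance of its sufficient statistic, conditioned on the survival set. Work on learning from truncated samples bounds how far this matrix can move. We ask when it can only move down. Convex truncation never raises the covariance of a Gaussian, and we prove a converse. A random vector in dimension $k\ge2$ with finite, nonsingular covariance is Gaussian as soon as no halfspace truncation raises its variance in any direction. No density, symmetry or higher moment is assumed.

Consequently, if a minimal exponential family has at least two parameters and a non-Gaussian sufficient statistic, some threshold on that statistic makes each observed sample more informative in some direction. For log-concave vectors we also prove a dimension-free stability bound on the partial second moments of marginals. Up to logarithmic factors, the optimal stability exponent is $1/2$ in the plane and $1$ in every higher dimension.

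## 1 Introduction

A sample is truncated when it is recorded only if it lands in a survival set $S$. Daskalakis, Gouleakis, Tzamos and Zampetakis [6] showed how to learn a Gaussian efficiently from such data. Lee, Wibisono and Zampetakis [16] extended this to log-concave exponential families with polynomial sufficient statistic $T$.

The central object of [16] is the Hessian of the truncated negative log-likelihood,
$$I_S(\theta)=\operatorname{Cov}_\theta\big(T(x)\mid x\in S\big),$$
which is the Fisher information of one observed sample. Their Lemma 3.2 bounds it from below. The proof of their Lemma 3.3 gives $I_S(\theta)\preceq I(\theta)/p_\theta(S)$, where $I(\theta)$ is the information without truncation.

The upper bound leaves room for truncation to help, and sometimes it does. Let $x_1,x_2$ be independent standard exponentials, let $T(x)=x$, and let $S=\{x_1+x_2>t\}$. Given $x_1+x_2=s$, the difference $x_1-x_2$ is uniform on $[-s,s]$. Its variance is therefore at least $t^2/3$ after truncation, against $2$ before. For the Gaussian location family, no convex set gives any gain [3, 11]. This suggests a question.

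> *For which families can cutting the population at a threshold never make an observed sample more informative?*

With one parameter there are many such families, because every log-concave law on the line loses variance on half-lines [4]. We show that two parameters leave only the Gaussian.

### 1.1 Our Results

**Informal Theorem 1** (Theorem 3.1). *Let $X$ have finite, nonsingular covariance in dimension $k\ge2$. If $\operatorname{Cov}(X\mid X\in H)\preceq\operatorname{Cov}(X)$ for every halfspace $H$ of positive probability, then $X$ is Gaussian.*

Applied to $T(x)$, this answers the question for thresholds on the sufficient statistic, in discrete and continuous families alike. Corollary 3.3 also treats halfspaces of the sample space in two settings. On the real line it finds one exceptional two-parameter family, whose statistic traces a spiral.

**Informal Theorem 2** (Theorem 3.2). *Let $X$ be isotropic and log-concave. Suppose that no halfspace of mass $\alpha$ raises a variance by more than a factor $1+\varepsilon/\alpha$. Then the partial second moments of all marginals are within $\tilde O(\sqrt\varepsilon)$ of their Gaussian values if $k=2$, and within $\tilde O(\varepsilon)$ if $k\ge3$. The constants do not depend on $k$, and both exponents are optimal.*

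The proofs start by applying the hypothesis to a halfspace and to its complement. This turns the inequality into an equation: the covariance can change only along the shift of the mean. The direction of that shift is unknown, so the equation is nonlinear. We linearize it by choosing the halfspaces through quantile regression, which prescribes the direction in advance.

### 1.2 Related Work

**Truncated statistics.** Bounds on truncated covariances underlie the algorithms of [6, 16] and later work such as [12, 17]. Whether selection raises or lowers Fisher information has been studied mainly in one-parameter models [1, 10].

**Variance reduction.** The Gaussian inequality for convex sets is due to Brascamp and Lieb [3] and to Kanter and Proppe [11]. It is used to learn convex sets [23] and to test for convex truncation [7]. Rademacher [20] used halfspace cuts to study the failure of monotonicity for the covariance determinant of a convex body. We know of no earlier converse to the Gaussian inequality, even for log-concave laws with all convex sets allowed.

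**Characterizations of the Gaussian.** The closest results assume exact identities. Eaton [8] showed that a law is spherical if $\mathbb E[v^\top X\mid u^\top X]=0$ for all $u\perp v$. Kelker [13] showed that constant conditional variance singles out the Gaussian among spherical laws. Our proof ends with these two facts, and the new part is deriving their hypotheses from a one-sided inequality. Characterizations by the Poincaré constant, and their stability [2, 5], assume an inequality for all test functions and hold already on the line.

**Borrowed tools.** Regression quantiles are due to Koenker and Bassett [15], and their dual description is developed in [9]. Obtaining Stein's equation from infinitesimal rotations, as we do in Section 3.4, follows an idea of Stein used in [19].

## 2 Preliminaries

**Notation.** We write $Z$ for a standard normal variable, $\varphi$ for its density, $\Phi$ for its distribution function, and $\bar\Phi=1-\Phi$. The letters $c,C$ denote positive universal constants. Halfspaces may be open or closed. A vector is *isotropic* if it has mean $0$ and covariance $I$.

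**Exponential families.** Let $p_\theta(x)=h(x)\exp(\theta^\top T(x)-A(\theta))$, with $\theta\in\mathbb R^k$ interior to the natural parameter space. The family is *minimal* if $I(\theta)=\operatorname{Cov}_\theta T\succ0$. A set $S$ of positive mass *raises the information* at $\theta$ if $I_S(\theta)\not\preceq I(\theta)$. When $I_S(\theta)$ is invertible, this means that some linear function of $\theta$ has a strictly smaller Cramér–Rao bound per observed sample.

**Truncated moments.** For isotropic $X$ and an event $S$, put
$$\alpha_S=\Pr(S),\qquad b_S=\mathbb E[X1_S],\qquad M_S=\mathbb E[(XX^\top-I)1_S].$$
Then $b_{S^c}=-b_S$, $M_{S^c}=-M_S$, and
$$\alpha_S\big(\operatorname{Cov}(X\mid S)-I\big)=M_S-b_Sb_S^\top/\alpha_S.\tag{1}$$

**Assumptions.** We use the following conditions on a random vector $X\in\mathbb R^k$.

- **A1.** $k\ge2$, and $X$ has finite, nonsingular covariance $\Sigma$.
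- **A2($\varepsilon$).** $\operatorname{Cov}(X\mid X\in H)\preceq(1+\varepsilon/\alpha_H)\Sigma$ for every halfspace $H$ of mass $\alpha_H>0$.
- **A3.** $X$ has a log-concave density.

All three pass to images under affine maps onto spaces of dimension at least two. The upper bound from [16] shows that A2(1) always holds. Assumption A3 is used only for stability.

**Distance to the Gaussian.** For isotropic $X$ and a unit vector $u$, let
$$G(u,t)=\tfrac12\mathbb E(u^\top X-t)_+^2-\tfrac12\mathbb E(Z-t)_+^2,\qquad D(X)=\sup_{u,t}|G(u,t)|.$$
We have $G(-u,-t)=-G(u,t)$ and $D(X)\le\frac12$. Also, $D(X)=0$ only for the standard Gaussian.

**Fact 2.1** (see [14, 18]). *Marginals of log-concave functions are log-concave. An isotropic log-concave density $p$ on $\mathbb R^2$ satisfies $p(x)\le Ce^{-c|x|}$, and $p\ge c$ on a centered disc of universal radius $r_0$. An isotropic log-concave density $f$ on $\mathbb R$ satisfies $f\le1$ and $f(0)\ge1/8$, and gives mass at least $1/e$ to each side of $0$. Both tail integrals of an integrable log-concave function are log-concave. In particular, its hazard rate is nondecreasing.*

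## 3 Covariance Under Halfspace Truncation

**Theorem 3.1** (Characterization). *Under A1, the vector $X$ satisfies A2(0) if and only if it is Gaussian.*

**Theorem 3.2** (Stability). *Let $X$ be isotropic and satisfy A1, A2($\varepsilon$) and A3, with $0<\varepsilon\le\frac12$. Put $\gamma=\frac12$ if $k=2$ and $\gamma=1$ if $k\ge3$. Then*
$$D(X)\le C\varepsilon^{\gamma}\log^C(2/\varepsilon),\qquad \sup_{|u|=1,\;t}\big|\Pr(u^\top X>t)-\bar\Phi(t)\big|\le C\varepsilon^{\gamma/2}\log^C(2/\varepsilon).$$
*For every $k\ge2$ and all small $\varepsilon$, some such $X$ has $D(X)\ge c\varepsilon^\gamma$.*

To state the consequences for exponential families, identify $\mathbb R^2$ with $\mathbb C$ and define the spiral $\Gamma(s)=(i-s)e^{is}$.

**Corollary 3.3.** *Consider a minimal exponential family with $k\ge2$ parameters, at an interior point $\theta$.*

*(a) No set $\{a^\top T(x)>t\}$ raises the information if and only if $T(x)$ is Gaussian under $p_\theta$.*

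*(b) Let $p_\theta$ be a Lebesgue density on $\mathbb R^d$, $d\ge2$, and let each coordinate $x_i$ be an affine function of $T(x)$. No halfspace of $\mathbb R^d$ raises the information if and only if $p_\theta$ is Gaussian and $T$ is affine almost everywhere.*

*(c) Let $p_\theta$ be a positive Lebesgue density on an open interval, with distribution function $F$, and let $T$ be continuous. No half-line raises the information if and only if $k=2$ and $T$ is an invertible affine image of $\Gamma\circ\Phi^{-1}\circ F$. This never happens for polynomial $T$.*

The corollary is proved in Appendix C. The lower bounds in Theorem 3.2 are proved in Appendix D.

### 3.1 A Set and Its Complement

**Lemma 3.4.** *Let $X$ be isotropic and let $S$ be an event with $0<\alpha_S<1$ and $\alpha_S\ge\varepsilon$. Suppose that the inequality in A2($\varepsilon$) holds for both $S$ and $S^c$. Then every $w\perp b_S$ satisfies*
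$$|w^\top M_Sw|\le\varepsilon|w|^2,\qquad |M_Sw|\le3\sqrt{\varepsilon\alpha_S}\,|w|.$$
*In particular, if $\varepsilon=0$, then for some $\lambda\in\mathbb R$,*
$$M_S=\lambda\,b_Sb_S^\top.\tag{2}$$

*Proof.* Drop the subscripts. By (1), the matrices
$$Q=\varepsilon I+bb^\top/\alpha-M,\qquad Q'=\varepsilon I+bb^\top/(1-\alpha)+M$$
are positive semidefinite. Evaluating both at $w$ gives the first bound, and hence $w^\top Qw\le2\varepsilon|w|^2$. By (1) again, $Q\preceq(\varepsilon+\alpha)I\preceq2\alpha I$. Thus $|Qw|^2\le4\varepsilon\alpha|w|^2$. The second bound follows from $Mw=\varepsilon w-Qw$. ∎

Equation (2) also holds when $\alpha_S\in\{0,1\}$, since both sides vanish.

### 3.2 Atoms and Lines Carry No Mass

Suppose that a set grows by absorbing mass along a curve while (2) remains true. The next lemma shows that the curve is determined.

**Lemma 3.5.** *Let $J$ be an open interval, and let $x:J\to\mathbb R^k$, $k\ge2$, have finite one-sided limits everywhere. Let $b$ and $M$ be primitives of $x$ and $xx^\top-I$. Suppose that $b\ne0$ and $M=\lambda bb^\top$ on $J$, for a scalar function $\lambda$.*

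*Then $k=2$, and every jump of $x$ has length $2$. If $x$ is continuous, there are an orthogonal matrix $O$, a number $\kappa>0$ and a function $s$ on $J$ such that*
$$x=O\,\Gamma(s),\qquad |b|=\kappa\varphi(s),\qquad s'=1/|b|.$$

The spiral contains no segment. Together with a separate argument for atoms, this gives all the regularity we need.

**Lemma 3.6.** *If an isotropic $X\in\mathbb R^2$ satisfies A2(0), then every line has probability zero.*

Both lemmas are proved in Appendix A.

### 3.3 Regression Halfplanes

**Lemma 3.7** (cf. [9, 15]). *Let $X\in\mathbb R^2$ be isotropic and give no mass to lines. Let $y,\zeta$ be linearly independent linear forms in $X$, and let $0<\alpha<1$. There is a halfplane $H=\{y>a+m\zeta\}$ with*
$$\Pr(H)=\alpha,\qquad\mathbb E[\zeta1_H]=0.$$
*Every event $S$ with these two properties satisfies $\mathbb E[y1_S]\le\mathbb E[y1_H]$.*

*Proof.* Put $r=y-a-m\zeta$. The function
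$$(a,m)\mapsto\mathbb E r_++\alpha a=(1-\alpha)\mathbb Er_++\alpha\mathbb Er_-$$
is convex, coercive and $C^1$. Its first-order conditions at a minimizer are the two stated equations. The last claim follows by taking expectations in $(1_H-1_S)r\ge0$. ∎

**Lemma 3.8.** *Let $X\in\mathbb R^2$ be isotropic and satisfy A2(0). In any orthonormal coordinates $(y,z)$, we have $\mathbb E[z\mid y]=0$ and $\mathbb E[z^2\mid y]=1$.*

*Proof.* By Lemmas 3.6 and 3.7, for each $\alpha\in(0,1)$ we can choose a halfplane $H_\alpha=\{y>a(\alpha)+m(\alpha)z\}$ of mass $\alpha$ with $\mathbb E[z1_{H_\alpha}]=0$. The $z$-axis is orthogonal to $b_{H_\alpha}$, so (2) gives
$$\mathbb E[z^21_{H_\alpha}]=\alpha,\qquad\mathbb E[zy1_{H_\alpha}]=0.\tag{3}$$
We show that $m(\alpha)=0$ for almost every $\alpha$.

Fix $\alpha$ and a small $h>0$. Let $r$ and $r'$ be the residuals $y-a-mz$ at levels $\alpha$ and $\alpha+h$. Write $\Delta a,\Delta m$ for the increments of $a,m$, and put $\psi=1_{H_{\alpha+h}}-1_{H_\alpha}$. Pointwise, $\psi r\le0\le\psi r'$. Hence
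$$|\psi r|\le\psi(r'-r)\le|\Delta a|+|\Delta m||z|,\qquad \mathbb E|\psi r|\le\mathbb E[\psi(r'-r)]=-h\,\Delta a.$$
In particular, $a$ is nonincreasing.

By (3), $\mathbb E[\psi zr]=-m(\alpha)h$. Splitting this expectation at $|z|=R\ge1$ gives
$$|m(\alpha)|\le R|\Delta a|+\frac{|\Delta a|+|\Delta m|}{h}\,\mathbb E\big[z^21_{|z|>R}\big].\tag{4}$$
For almost every $\alpha$, the monotone function $a$ is differentiable and $\liminf_{h\downarrow0}|\Delta m|/h<\infty$. The second property holds for an arbitrary real function, as recalled in Appendix A.3. At such an $\alpha$, let $h\downarrow0$ in (4) along a sequence attaining the lower limit, and then let $R\to\infty$. This gives $m(\alpha)=0$.

Therefore $\mathbb E[z1_{y>a}]=\mathbb E[(z^2-1)1_{y>a}]=0$ for a set of thresholds whose masses $\Pr(y>a)$ are dense in $(0,1)$. Both expectations depend continuously on that mass, so they vanish for all $a$. ∎

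*Proof of Theorem 3.1.* Gaussians satisfy A2(0) by [3, 11]. For the converse, make $X$ isotropic. It suffices to show that every planar projection is standard Gaussian, so take $k=2$.

We finish as in [8, 13]. The characteristic function $\chi$ of $X$ is $C^2$. For orthonormal $u,v$, Lemma 3.8 gives
$$\partial_v\chi(su)=0,\qquad\partial_v^2\chi(su)=-\chi(su).$$
The first identity says that $\chi(\xi)=\chi_0(|\xi|)$. The second then reads $\chi_0'(s)/s=-\chi_0(s)$. Hence $\chi_0(s)=e^{-s^2/2}$. ∎

### 3.4 Analysis of Stability

By projection, it suffices to prove the upper bounds of Theorem 3.2 for $k=2$ and $k=3$. Let $L=C\log(2/\varepsilon)$ with $C$ large. We write $U\lesssim V$ for $U\le CL^CV$.

For orthonormal $u,v$, put $y=u^\top X$, $z=v^\top X$, $H=\{y>t\}$ and $\alpha=\Pr(H)$. Define
$$K=\mathbb E[z(y-t)_+],\qquad N=\mathbb E[(z^2-1)1_H],\qquad g=\mathbb E[y(y-t)_+]-\alpha.$$
Let $\partial_v$ denote differentiation in $u$ along the great circle with tangent $v$. Direct differentiation gives
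$$\partial_vG=K,\qquad\partial_v^2G=N-g,\qquad g=2G-tG_t-G_{tt}.\tag{5}$$
The last identity uses the fact that $g=0$ for the Gaussian.

The quantity we bound is
$$D_1=\varepsilon+\sup|G|+\sup|K|.$$
The values $|G|,|K|,|N|$ are unchanged by $(u,t)\mapsto(-u,-t)$, so we need only consider $t\ge0$. In particular, $D_1\le2$. When $\alpha>0$, let
$$\tau=\mathbb E[z1_H]\big/\mathbb E[y1_H].$$
This measures how far the mean shift leans away from the normal of $H$.

**Lemma 3.9.** *Under the assumptions of Theorem 3.2, let $t\ge0$. Then $|\alpha-\bar\Phi(t)|\lesssim\sqrt{D_1}$. If $\alpha<\varepsilon$, then $|K|+|N|\lesssim\varepsilon$. If $\alpha\ge\varepsilon$, then:*

1. *$|K-\tau g|\lesssim\sqrt\varepsilon$ and $|N|\lesssim\varepsilon+\tau^2\alpha$;*
2. *$\tau^2\alpha\lesssim\sqrt{\varepsilon\alpha}$;*
3. *$g^2\lesssim D_1\alpha$ and $\tau^2\alpha\lesssim D_1^{4/3}\alpha^{-1/3}$.*

The proof is in Appendix B. We also use a maximum principle. If $a\in C^2(\mathbb R)$ vanishes at $\pm\infty$ and $\mu\ge1$, then evaluating at a maximum of $|a|$ gives
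$$\sup|a|\le\sup|\mu a-ta'-a''|.\tag{6}$$

*Proof of the upper bounds in Theorem 3.2.* By the first claim of Lemma 3.9, it suffices to show $D_1\lesssim\varepsilon^\gamma$.

**The case $k=2$.** Lemma 3.9 gives
$$\sup|N|\lesssim\sqrt\varepsilon,\qquad\sup|K|\lesssim\sqrt\varepsilon+\varepsilon^{1/4}\sqrt{D_1}.$$
Let a bar denote the average over $u$ in the unit circle. By (5), $2\bar G-t\bar G'-\bar G''=\bar N$. So $\sup|\bar G|\lesssim\sqrt\varepsilon$ by (6). Also $|G-\bar G|\le\pi\sup|K|$. Therefore $D_1\lesssim\sqrt\varepsilon+\varepsilon^{1/4}\sqrt{D_1}$, which gives $D_1\lesssim\sqrt\varepsilon$.

**The case $k=3$.** Let $\Pi$ be the projection onto spherical harmonics of degree at most one, and let $\Delta$ now denote the Laplacian on $\mathbb S^2$. Every $F\in C^2(\mathbb S^2)$ satisfies
$$\|F-\Pi F\|_{C^1}\le C\,\big\|\nabla^2F-\tfrac12(\Delta F)I\big\|_\infty.\tag{7}$$
Indeed, the double divergence of the tensor on the right is $\frac12\Delta(\Delta+2)F$. The operator $\Delta(\Delta+2)$ is self-adjoint and elliptic, with kernel the range of $\Pi$. The standard $L^p$ elliptic estimate [22] gives
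$$\|F-\Pi F\|_{W^{2,4}}\le C\|\Delta(\Delta+2)F\|_{W^{-2,4}},$$
and $W^{2,4}(\mathbb S^2)$ embeds in $C^1$.

The term $g$ in (5) does not depend on $v$. The trace-free Hessian of $G(\cdot,t)$ is therefore bounded by $C\sup|N|$, and (7) controls $G-\Pi G$.

Next, let $Y$ be a normalized harmonic of degree $j\in\{0,1\}$, and put $a(t)=\int G(u,t)Y(u)\,du$. Let $N_1,N_2$ be the values of $N$ on an orthonormal basis of $u^\perp$. Then $\Delta G=N_1+N_2-2g$ and $\Delta Y=-2jY$, so
$$(2-j)a-ta'-a''=\tfrac12\int(N_1+N_2)Y\,du.$$
Thus (6) controls $\Pi G$. Together, these estimates give $D_1\le\varepsilon+C\sup|N|$.

Finally, take the geometric mean of the bounds on $\tau^2\alpha$ in parts 2 and 3 of Lemma 3.9, with weights $2/5$ and $3/5$. The powers of $\alpha$ cancel, leaving $\tau^2\alpha\lesssim\varepsilon^{1/5}D_1^{4/5}$. Hence $D_1\lesssim\varepsilon+\varepsilon^{1/5}D_1^{4/5}$, which gives $D_1\lesssim\varepsilon$. ∎

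## 4 Discussion

In a multiparameter family with a non-Gaussian statistic, the factor $1/p_\theta(S)$ in the upper bound of [16] cannot be replaced by $1$, even for threshold sets. For log-concave statistics, Theorem 3.2 says how much some threshold must gain. The gain is per observed sample. Per sample drawn there is never a gain, since $p_\theta(S)I_S(\theta)\preceq I(\theta)$.

Several questions remain. We have not classified the families that gain nothing from halfspaces of $\mathbb R^d$, $d\ge2$, when $T$ omits the coordinates. Our stability bound needs the law of $T$ to be log-concave. Its exponents are optimal for $D$, but we do not claim this for the bound on tail probabilities or for the logarithms. We also give no efficient method for finding the best halfspace.

## A Proofs for the Characterization

### A.1 Proof of Lemma 3.5

The function $\lambda=b^\top Mb/|b|^4$ is continuous and has one-sided derivatives. Differentiating $M=\lambda bb^\top$ from either side and rearranging gives
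$$(x-\lambda b)(x-\lambda b)^\top=I+(\lambda'+\lambda^2)bb^\top,$$
where $x$ is the corresponding one-sided limit. The left side has rank at most one, and the right side is the identity on $b^\perp$. Hence $k=2$, the vector $x-\lambda b$ is a unit vector orthogonal to $b$, and
$$\lambda'+\lambda^2=-1/|b|^2.$$
Since $\lambda b$ is continuous, every jump of $x$ has length $2$.

Now let $x$ be continuous, and write $b=\rho e^{i\vartheta}$. After a reflection if necessary, $b'=x=(\lambda\rho+i)e^{i\vartheta}$ throughout $J$. Thus $\rho'=\lambda\rho$ and $\vartheta'=1/\rho$. Put $s=-\lambda\rho$. Then
$$s'=-(\lambda'+\lambda^2)\rho=1/\rho=\vartheta'.$$
So $\vartheta=s+\vartheta_0$ and $x=e^{i\vartheta_0}\Gamma(s)$. Finally, $d\rho/ds=-s\rho$ gives $\rho=\kappa\varphi(s)$. ∎

### A.2 Proof of Lemma 3.6

**There are no atoms.** Suppose that $\Pr(X=x_0)=p>0$. All but countably many lines through $x_0$ carry no other mass. Let $S$ be an open halfplane bounded by such a line. Let $b,\lambda$ and $b_1,\lambda_1$ be the quantities in (2) for $S$ and for its closure. Then
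$$b_1-b=px_0,\qquad\lambda_1b_1b_1^\top-\lambda bb^\top=p(x_0x_0^\top-I).\tag{8}$$
A unit vector orthogonal to both $b$ and $b_1$ would be orthogonal to $x_0$, and (8) would give $p=0$. So $b$ and $b_1$ are linearly independent, and $x_0\ne0$.

Apply the matrix identity in (8) to $x_0$. Its right side becomes $(|x_0|^2-1)(b_1-b)$. Comparing coefficients of $b$ gives $M_Sx_0=(|x_0|^2-1)b$. Equivalently,
$$\mathbb E[V(X)1_S]=0,\qquad\text{where }V(x)=\big((x-x_0)^\top x_0\big)x+(x-x_0).$$

On $\{X\ne x_0\}$, write $X=x_0+\rho e$ with $\rho>0$ and $|e|=1$. The vector measure $B\mapsto\mathbb E[V(X)1_{e\in B}]$ on the circle vanishes on all but countably many open semicircles. Subtracting two semicircles shows that it is invariant under $e\mapsto-e$. Hence $\mathbb E[V(X)^\top\omega(e)]=0$ for every bounded odd vector field $\omega$ on the circle.

Let $e^\perp$ be the rotation of $e$ by a right angle, and choose
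$$\omega(e)=(x_0^\top e)(x_0^\top e^\perp)\,e^\perp+1_{e\perp x_0}\,e.$$
Since $V(X)=\rho\big[(x_0^\top e)(x_0+\rho e)+e\big]$, we get
$$V(X)^\top\omega(e)=\rho\big[(x_0^\top e)^2(x_0^\top e^\perp)^2+1_{e\perp x_0}\big].$$
This is nonnegative, and it vanishes only when $e$ is parallel to $x_0$. So $X$ lies on the line $\mathbb Rx_0$ almost surely, contradicting isotropy.

**No line has positive mass.** Suppose that, in orthonormal coordinates, the line $\ell=\{y=t\}$ has mass $p>0$. For $0<q<p$, let $x(q)=(t,z(q))$ be the quantile function of the restriction of the law to $\ell$. It is strictly monotone, since there are no atoms. Put
$$S_q=\{y>t\}\cup\{y=t,\ z<z(q)\}.$$
Its indicator is the pointwise limit, as $\delta\downarrow0$, of those of the halfplanes $\{y-t>\delta(z-z(q))\}$. So the inequality in A2(0) passes to $S_q$ and its complement, and (2) holds for $S_q$.

As functions of $q$, the moments $b_{S_q}$ and $M_{S_q}$ are primitives of $x$ and $xx^\top-I$. Since $x\not\equiv0$, there is an interval on which $b_{S_q}\ne0$. There, Lemma 3.5 says that all jumps of the monotone function $x$ have length $2$. Hence $x$ is continuous on a subinterval, where it traces a nondegenerate arc of $O\Gamma$ inside $\ell$. This is impossible, because $\Gamma$ is analytic and does not lie in a line. ∎

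### A.3 A Fact About Difference Quotients

The following is classical [21]. We include a short proof.

**Claim.** *For any function $m:(0,1)\to\mathbb R$, the set $E$ of points at which $|m(\alpha+h)-m(\alpha)|/h\to\infty$ as $h\downarrow0$ is null.*

*Proof.* Let $E(n,j)$ be the set of $\alpha\in E$ at which the quotient is at least $n$ for all admissible $h<1/j$. For fixed $n$, these sets increase to $E$. So it suffices to show that
$$E_0=E(1,j)\cap J\cap\{|m|\le R\}$$
is null whenever $J$ is an interval shorter than $1/j$.

Any two points of $E_0$ satisfy $|\Delta\alpha|\le|\Delta m|$. Hence any two points of $E_0\cap E(n,j')$ with $|\Delta m|<1/j'$ satisfy $|\Delta\alpha|\le|\Delta m|/n$. Cutting $[-R,R]$ into intervals shorter than $1/j'$ shows that $E_0\cap E(n,j')$ has outer measure at most $2R/n$. Let $j'\to\infty$ and then $n\to\infty$. ∎

## B Proof of Lemma 3.9

Replace $X$ by its projection $(y,z)$, with density $p$, keeping the value of $D_1$. By Fact 2.1, we may choose the constant in $L$ so that $L\ge10$ and
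$$\mathbb E\big[(1+|X|)^21_{|X|>L}\big]\le\varepsilon^2,\qquad\sup_y\int_{|z|>L}|z|\,p(y,z)\,dz\le\varepsilon^2.\tag{9}$$
The same bounds hold for the Gaussian. It follows that $\mathbb E[(1+|X|)^21_H]\lesssim\alpha+\varepsilon$, which proves the claim for $\alpha<\varepsilon$.

Write $b_H=(\beta,B)$ and $M=M_H$. If $\alpha\ge\varepsilon$, then $t\le L$ and
$$|B|+|g|+\|M\|\lesssim\alpha.$$
Also $\beta/\alpha\ge\mathbb E[y\mid y>0]\ge c$. So $\tau=B/\beta$ satisfies $|\tau|\lesssim1$. Put $w=v-\tau u$. Then $w\perp b_H$ and $|w|\lesssim1$.

### B.1 Part 1

We have $u^\top Mv=K+tB$ and $u^\top Mu=g+t\beta$. Therefore
$$u^\top Mw=K-\tau g,\qquad N=w^\top Mw+2\tau\,u^\top Mw+\tau^2u^\top Mu.$$
Lemma 3.4 gives $|K-\tau g|\lesssim\sqrt{\varepsilon\alpha}$ and
$$|N|\lesssim\varepsilon+|\tau|\sqrt{\varepsilon\alpha}+\tau^2\alpha\lesssim\varepsilon+\tau^2\alpha.$$

### B.2 Part 2

Let $\zeta=w^\top X$. We first enlarge $H$ by a thin layer on which $\zeta$ has mean zero.

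**The layer.** Put $o=-\frac{r_0}{2}b_H/|b_H|$, so that $w^\top o=0$. The distance from $o$ to $H$ is $t+\frac{r_0}{2}\beta/|b_H|$. This is at least a universal constant $r_1\in(0,r_0]$. Indeed, if $t\le r_0/2$, then $\alpha\ge c$ and hence $\beta\ge c$, while $|b_H|\le1$.

For a unit vector $e$ with $u^\top e>0$, the ray $o+\rho e$ enters $H$ at some $\rho_e\ge r_1$. Let
$$Q_e(\rho)=\int_\rho^\infty s^2p(o+se)\,ds.$$
The integrand is log-concave. By Fact 2.1, its hazard rate is at least $c$ at $r_1/2$, and hence also beyond that point. Thus $Q_e(\rho_e-s)\ge e^{cs}Q_e(\rho_e)$ for $0\le s\le r_1/2$.

For any $\kappa>0$ below a small universal constant, we can therefore take the least $s_e\in[0,C\kappa]$ with
$$Q_e(\rho_e-s_e)=(1+\kappa)Q_e(\rho_e).$$
Let $U=\{o+\rho e:\rho_e-s_e<\rho\le\rho_e\}$ and $h=\Pr(U)$. Polar coordinates about $o$ give
$$\mathbb E[(X-o)1_U]=\kappa\,\mathbb E[(X-o)1_H].$$
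Hence $\mathbb E[\zeta1_U]=0$. On each ray, $U$ is closer to $o$ than $H$ is, so $h\ge\kappa\alpha$. Moreover, $0\le t-y\le C\kappa$ on $U$. Finally, $\alpha+h<1$, because $H\cup U$ misses a disc about $o$.

**Comparison with a regression halfplane.** Lemma 3.7 gives a halfplane $H'$ of mass $\alpha+h$ with $\mathbb E[\zeta1_{H'}]=0$ and $\mathbb E[y1_{H'}]\ge\mathbb E[y1_{H\cup U}]$. Put $\psi=1_{H'}-1_H$. Since $\psi\cdot(y-t)\le0$ pointwise,
$$\mathbb E|\psi\cdot(y-t)|\le\mathbb E[(t-y)1_U]\le C\kappa h.$$
Splitting at $|X|=L$ and using (9), we obtain
$$|\mathbb E[\psi\zeta(y-t)]|\lesssim\kappa h+\varepsilon.$$

On the other hand, $u^\top w=-\tau$, so
$$\mathbb E[\psi\zeta(y-t)]=u^\top(M_{H'}-M_H)w-\tau h.$$
Lemma 3.4 applies to both halfplanes with the same $w$. Hence
$$|\tau|\lesssim\kappa+\frac{\sqrt{\varepsilon(\alpha+h)}}{h}\lesssim\kappa+\frac1\kappa\sqrt{\frac\varepsilon\alpha}.$$
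Taking $\kappa=c(\varepsilon/\alpha)^{1/4}$ proves part 2.

### B.3 Part 3 and the Bound on Tail Probabilities

If $t>L$, both $\alpha$ and $\bar\Phi(t)$ are at most $\varepsilon^2$, and there is nothing more to prove. Assume $0\le t\le L$. Let $f$ be the density of $y$, let $\alpha(s)=\Pr(y>s)$, and put $\sigma=1/L$. Unless an argument is shown, $\alpha$ still means $\alpha(t)$.

We have $G_{tt}(u,s)=\alpha(s)-\bar\Phi(s)$. A second difference quotient of $G$ with step $\sigma$ is an average of this function, and has absolute value at most $4L^2D_1$. Since both tails are decreasing,
$$\bar\Phi(s+2\sigma)-4L^2D_1\le\alpha(s)\le\bar\Phi(s-2\sigma)+4L^2D_1\qquad\text{for all }s.$$
On $[t-2\sigma,t+3\sigma]$, the function $\bar\Phi$ varies by a bounded factor. Therefore
$$\bar\Phi(t)\le C(\alpha+L^2D_1),\qquad\alpha\le C\big(\alpha(t+\sigma)+L^2D_1\big).\tag{10}$$

Let $C_1$ be a large universal constant. If $\alpha\le C_1L^4D_1$, then $\alpha+\bar\Phi(t)\lesssim D_1$, which gives the tail bound. When also $\alpha\ge\varepsilon$, part 3 follows from $|g|\lesssim\alpha$ and $|\tau|\lesssim1$. From now on assume $\alpha>C_1L^4D_1$. Then (10) gives $\bar\Phi(t)\le C\alpha$ and $\alpha(t+\sigma)\ge c\alpha$.

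**Regularity near $t$.** Let $J=[t-\sigma/2,t+\sigma/2]$. The hazard rate $f(s)/\alpha(s)$ is nondecreasing and has bounded integral over $[t+\sigma/2,t+\sigma]$. So it is at most $CL$ on $J$. Log-concavity of both tails gives, almost everywhere on $J$,
$$-\frac{f(s)}{\alpha(s)}\le\frac{f'(s)}{f(s)}\le\frac{f(s)}{1-\alpha(s)}\le4.$$
Thus $f$ varies by a bounded factor on $J$, with $c\alpha\le f\le CL\alpha$ and $|f'|\lesssim\alpha$. Also $|\varphi'|\lesssim\bar\Phi(t)\lesssim\alpha$ on $J$. Hence $|G_{tttt}|\lesssim\alpha$ there.

**The bound on $g$.** Take $s=(D_1/\alpha)^{1/4}\le\sigma/4$. On $[t-s,t+s]$, the cubic Taylor polynomial of $G(u,\cdot)$ at $t$ has absolute value $\lesssim D_1+\alpha s^4\lesssim D_1$. Comparing coefficients gives
$$|G_t|\lesssim D_1/s,\qquad|G_{tt}|\lesssim D_1/s^2=\sqrt{D_1\alpha}.$$
This proves the tail bound. By (5), it also gives $g^2\lesssim D_1\alpha$.

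**The bound on $\tau$.** We have $K_t=-B$. By (9),
$$K_{tt}(s)=\int z\,p(s,z)\,dz=f_1(s)-2Lf(s)+O(\varepsilon^2),\qquad f_1(s)=\int(z+2L)_+\,p(s,z)\,dz.$$
The function $f_1$ is log-concave by Fact 2.1. By (9) and $f\ge c\alpha$, it is within a constant factor of $Lf(t)$ throughout $J$. A concave function with bounded oscillation on $J$ is $CL$-Lipschitz on the middle half of $J$. Applying this to $\log f_1$ shows that $f_1$ has Lipschitz constant $\lesssim\alpha$ there.

Now take $s=(D_1/\alpha)^{1/3}\le\sigma/4$ in the identity
$$K(t+s)-K(t-s)=-2sB+\int_0^s(s-r)\big[K_{tt}(t+r)-K_{tt}(t-r)\big]\,dr.$$
It gives
$$|B|\lesssim D_1/s+\alpha s^2+\varepsilon^2\lesssim D_1^{2/3}\alpha^{1/3}.$$
Since $\tau^2\alpha\le CB^2/\alpha$, part 3 follows. ∎

## C Proof of Corollary 3.3

**(a)** Apply Theorem 3.1 to $T(x)$. The inequality for closed halfspaces follows from that for open ones by taking limits.

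**(b)** If no halfspace raises the information, then $x$ satisfies A2(0) and is Gaussian. Normalize it to be standard.

Suppose that $T$ is not affine. Then some affine function $f$ of $T$ has mean zero and variance one, and is uncorrelated with $x$. For $y=u^\top x$ with $|u|=1$ and $H=\{y>t\}$, apply (2) to the isotropic vector $(y,f)$. Since
$$\mathbb E[y1_H]=\varphi(t),\qquad\mathbb E[(y^2-1)1_H]=t\varphi(t),$$
we get $\lambda\varphi(t)=t$. The off-diagonal entry of (2) then reads $\mathbb E[f\cdot(y-t)_+]=0$. This holds for all $u$ and $t$, so every one-dimensional projection of the signed measure $f\,p_\theta$ vanishes. Hence $f=0$ almost everywhere, a contradiction. The converse is the Gaussian inequality.

**(c)** Make $T$ isotropic, and suppose that no half-line raises the information. The lower half-line of mass $q$ satisfies (2). Its moments $b(q)$ and $M(q)$ are primitives of $x(q)=T(F^{-1}(q))$ and $x(q)x(q)^\top-I$.

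Apply Lemma 3.5 on a component $J$ of $\{b\ne0\}$. Since $b\to0$ at both ends of $J$, the increasing function $s$ ranges over all of $\mathbb R$. So $|x|\to\infty$ at both ends. As $x$ is continuous on $(0,1)$, we must have $J=(0,1)$. The relation $dq=\kappa\varphi(s)\,ds$ now gives $s=\Phi^{-1}(q)$, as claimed. Each coordinate of $\Gamma$ changes sign infinitely often, so $T$ is not polynomial.

Conversely, put $n(s)=(\cos s,\sin s)^\top$. Differentiation verifies that the moments of $\Gamma(Z)$ on $\{Z<s\}$ are
$$b=\varphi(s)\,n,\qquad M=-s\varphi(s)\,nn^\top.$$
Letting $s\to\infty$ shows that $\Gamma(Z)$ is isotropic. For the lower and upper half-lines, the right side of (1) equals
$$-\varphi\,(s+\varphi/\Phi)\,nn^\top\qquad\text{and}\qquad-\varphi\,(\varphi/\bar\Phi-s)\,nn^\top.$$
Both are negative semidefinite. ∎

## D Examples Showing That the Exponents Are Optimal

**Example 1** ($k\ge3$). Fix a nonzero, smooth, compactly supported function $\eta$ that is orthogonal to $1,s,s^2$ in $L^2(\varphi)$. Multiply the standard Gaussian density by $1+\delta\eta(x_1)$. For small $\delta$, the result is isotropic and log-concave, and $D(X)\ge c\delta$.

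Every truncated density is at most $1+C\delta$ times the corresponding truncated Gaussian density. Since a variance is the minimum of a mean squared deviation, every halfspace has covariance at most $(1+C\delta)I$. So A2($C\delta$) holds.

**Example 2** ($k=2$). Let $\mathrm{He}_4(s)=s^4-6s^2+3$, and put
$$\eta(x)=\mathrm{He}_4(x_1)-\mathrm{He}_4(x_2),\qquad q(x)=\varphi(x_1)\varphi(x_2)\big(1+\delta\eta(x)\big).$$
The signed density $q$ has the Gaussian moments up to order three. Let $p$ be its normalized restriction to the disc of radius $\log(1/\delta)$. For small $\delta$, $p$ is a centered log-concave density, because $1+\delta\eta>0$ and the Hessian of $\log(1+\delta\eta)$ is $o(1)$ on that disc. On any set, the moments of $p$ and $q$ of order at most two differ by $O(\delta^{10})$.

We first compute under $q$, with $H=\{y>t\}$. In the plane, orthonormal vectors $u,v$ satisfy $u_1^2v_1^2=u_2^2v_2^2$. Gaussian integration by parts therefore gives
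$$v^\top M_Hv=12\,\delta\,(u_1^2v_1^2-u_2^2v_2^2)\,t\varphi(t)=0.$$
So the variance along the boundary of $H$ does not change to first order in $\delta$.

Let $W=M_H-b_Hb_H^\top/\alpha_H$, and suppose that $|t|\le\sqrt{6\log(1/\delta)}$. Each of $\alpha_H$, $b_H$ and $M_H$ differs from its Gaussian value by $O\big(\delta(1+|t|)^C\varphi(t)\big)$. For $t<0$, this is seen by integrating over the complement. The same error bound then holds for $W$. Its Gaussian value is $-\varphi(t)\,\mathbb E[Z-t\mid Z>t]\,uu^\top$. Hence
$$W_{yy}\le-\frac{c\,\varphi(t)}{1+|t|},\qquad|W_{yz}|\le C\delta(1+|t|)^C\varphi(t),\qquad W_{zz}\le0.$$
It follows that
$$\lambda_{\max}(W)\le W_{yz}^2/|W_{yy}|\le C\delta^2.$$
In this range $\alpha_H\ge\delta^4$, so replacing $q$ by $p$ changes $W$ by $O(\delta^2)$. For larger $|t|$, we have directly under $p$ that $W\preceq M_H\preceq C\delta^2I$.

Making $p$ isotropic requires a linear map within $O(\delta^{10})$ of the identity. By (1), the resulting vector satisfies A2($C\delta^2$). On the other hand,
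$$G(e_1,1)=\tfrac\delta2\,\mathbb E\big[\mathrm{He}_4(Z)(Z-1)_+^2\big]+O(\delta^{10})=\delta\varphi(1)+O(\delta^{10}).$$
So $D(X)\ge c\delta$. This completes the proof of Theorem 3.2. ∎
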